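# No Minimal Divergence for $r$-Term Approximation in $L^2$ of a Correlated Gaussian Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hackbusch proved that two-term approximations of accuracy $\varepsilon$ to a tensor of border rank 2 and larger rank cannot have terms of size $o(\varepsilon^{-1/2})$. In infinite dimensions he assumes a continuous tensor product and a norm dominating the injective norm. We show that the latter assumption cannot be dropped. Let $d,r\ge2$, let $\mu$ be any nondegenerate Gaussian measure on $\mathbb R^d$ with nondiagonal covariance, and consider sums of $r$ product functions, each lying in $L^2(\mu)$. Then every nonincreasing, unbounded, integrable function of $\varepsilon$ is the divergence strength of some border tensor, up to constant factors in value and argument. In particular, the divergence can be arbitrarily weak. For $d=r=2$ we prove that there is a maximal strength instead: terms of size $C\|\mathbf w\|^2/\varepsilon$ suffice for every border tensor $\mathbf w$. This holds for all continuous, positive densities that are totally positive of order two. For correlated Gaussian measures the order $1/\varepsilon$ is optimal.

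Mathematics Subject Classification: 15A69, 41A63, 46B28
Keywords: tensor approximation, nonclosed tensor formats, border rank, Gaussian measures, total positivity

## 1 Introduction

Sums of products of univariate functions are the simplest data-sparse representation of a multivariate function. Their weak point is that large terms may cancel. Let $\mathbf V$ be a normed tensor space of order $d$ over $\mathbb K\in\{\mathbb R,\mathbb C\}$. Let $\mathcal R_r$ be the set of sums of $r$ elementary tensors, and $\mathcal B:=\overline{\mathcal R_r}\setminus\mathcal R_r$ the set of border tensors. Following Hackbusch [7], we measure the cancellation by

$$\delta(\mathbf w,\varepsilon):=\inf\Big\{\Big(\sum_{s=1}^r\|\mathbf e_s\|^2\Big)^{1/2}:\ \mathbf e_s\text{ elementary},\ \Big\|\mathbf w-\sum_{s=1}^r\mathbf e_s\Big\|<\varepsilon\Big\}.\tag{1.1}$$

In finite dimensions, $\delta(\mathbf w,\varepsilon)\to\infty$ as $\varepsilon\to0$ for all $\mathbf w\in\mathcal B$ (cf. De Silva–Lim [3]). For Euclidean norms this function is semialgebraic and hence grows like a rational power. For $d=3$, Liu [8] has recently described the attainable exponents of the individual terms by rational polyhedra.

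Hackbusch [7] asks whether the divergence can be arbitrarily weak. He treats infinite-dimensional spaces under two conditions:

(a) the tensor product $V_1\times\dots\times V_d\to\mathbf V$ is continuous;

(b) the norm of $\mathbf V$ dominates the injective norm, up to a constant.

Condition (b) is the usual hypothesis in the theory of Banach tensor spaces (cf. Falcó–Hackbusch [4]). Under (a) and (b), he shows that $\delta$ behaves as in a finite-dimensional model space. For $r=2$ and $d\ge3$ he proves that $\delta(\mathbf w,\varepsilon)=o(\varepsilon^{-1/2})$ is impossible for $\mathbf w\in\mathcal B$. These results cover mean-square approximation of functions of *independent* random variables.

A simple example indicates what changes for dependent variables. Take the weight $e^{-(x-y)^2}$ on $\mathbb R^2$, which is equivalent to a correlated Gaussian density in the sense of Remark 2.2. If $f$ is the indicator function of $[0,n]$, then $xf(x)f(y)-f(x)yf(y)$ has norm $\sim n^{1/2}$, whereas both terms have norm $\sim n^{3/2}$. For a product weight, the singular value decomposition would remove such a cancellation. Here it is not available.

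The setting is fixed in §2. In §3 we show that for every correlated Gaussian measure and all $d,r\ge2$, every integrable divergence strength occurs. Thus an arbitrarily small correlation destroys the lower bound $\varepsilon^{-1/2}$ and the reduction to model spaces. It also destroys the closedness of $\mathcal R_r$ for $d=2$. In §4 we prove the upper bound $\delta(\mathbf w,\varepsilon)\le C\|\mathbf w\|^2/\varepsilon$ for $d=r=2$. By §3, its order is optimal.

The closest earlier examples concern finite matrices with missing entries. There, best low-rank approximations may fail to exist, although they always exist for positive weights (cf. Gillis–Glineur [5, §2]). Our weights are positive. In Lemma 3.4, a nearly vanishing entry forces one of two factors to be small; a related device appears in [5, §3.3].

The bound of §4 is an analogue of Davies' conjecture [2], proved by Banks–Kulkarni–Mukherjee–Srivastava [1]: a complex $n\times n$ matrix of norm one is $\varepsilon$-close to a matrix with eigenvector condition number at most $c_n/\varepsilon$. In our problem one basis must be well conditioned for a continuum of norms simultaneously. Instead of a random perturbation we use the maximal-volume idea, known from Auerbach's lemma and from Goreinov–Tyrtyshnikov [6]. The idea of separating the solutions of a nonautonomous linear system by small rotations is due to Millionshchikov [9]. None of these results is needed in the proofs of our two theorems.

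## 2 The $r$-Term Format for Weighted Norms

Let $p:\mathbb R^d\to(0,\infty)$ be continuous and $\mathbf V:=L^2(\mathbb R^d,p\,\mathrm dx)$. An *elementary tensor* is a function $\bigotimes_jf_j=\prod_jf_j(x_j)$ with measurable factors *that belongs to* $\mathbf V$. The factors of a nonzero elementary tensor are locally square integrable, since $p$ is bounded below on compact sets. We call a nondegenerate Gaussian measure *correlated* if its covariance matrix is not diagonal.

**Remark 2.1** Set $f_j$ to zero where $|x_j|>n$ or $|f_j|>n$. By dominated convergence, the truncated products tend to $\bigotimes_jf_j$, and their norms are not larger. Hence $\overline{\mathcal R_r}$ and $\delta$ do not change if we admit only bounded factors with compact support.

For a Gaussian measure $\mu$ with marginals $\mu_j$ we may therefore take the factors from $V_j=L^{2d}(\mu_j)$. Then $L^2(\mu)$ is a completion of $\bigotimes_jV_j$, and condition (a) holds by Hölder's inequality. Only condition (b) is missing from the setting of [7].

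**Remark 2.2** The following operations preserve $\delta$.

(i) We may multiply $p$ by $\prod_j\pi_j(x_j)$ with continuous $\pi_j>0$. Indeed, multiplication of functions by $\prod_j\pi_j^{-1/2}$ is an isometry that maps elementary tensors onto elementary tensors. Similarly, we may rescale or reflect single coordinates.

(ii) If $\mu=\mu'\otimes\mu''$ is a product of probability measures on two groups of coordinates, then $\delta(\mathbf w\otimes1,\varepsilon)=\delta(\mathbf w,\varepsilon)$ for $\mathbf w\in L^2(\mu')$. Both $\mathbf v\mapsto\mathbf v\otimes1$ and integration with respect to $\mu''$ are contractions preserving elementary tensors.

## 3 Tensors with Prescribed Divergence

### 3.1 Result

**Theorem 3.1** *Let $d,r\ge2$, and let $\mathbf V=L^2(\mu)$ for a correlated Gaussian measure $\mu$ on $\mathbb R^d$. Let $h:(0,1]\to(0,\infty)$ be nonincreasing, unbounded and integrable. Then there is a $C^\infty$ function $\mathbf w\in\mathcal B$ with*

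$$C^{-1}h(C\varepsilon)\le\delta(\mathbf w,\varepsilon)\le C\,h(\varepsilon/C)\qquad\textit{for all sufficiently small }\varepsilon>0.$$

*The constant $C$ depends only on $r$.*

**Conclusion 3.2** *Let $d,r,\mu$ be as in Theorem 3.1, and let $g:(0,1]\to[1,\infty)$.*

*(a) For each real $\kappa\in(0,1)$, some $\mathbf w\in\mathcal B$ satisfies $\delta(\mathbf w,\varepsilon)\sim\varepsilon^{-\kappa}$ up to constant factors.*

*(b) If $g(\varepsilon)\to\infty$ as $\varepsilon\to0$, some $\mathbf w\in\mathcal B$ satisfies $\delta(\mathbf w,\varepsilon)=o(g(\varepsilon))$.*

*(c) If $g(\varepsilon)=o(1/\varepsilon)$, some $\mathbf w\in\mathcal B$ satisfies $\limsup_{\varepsilon\to0}\delta(\mathbf w,\varepsilon)/g(\varepsilon)=\infty$.*

**Proof.** For (a) take $h=\varepsilon^{-\kappa}$. For (b) take $h(\varepsilon)^2=\min\{1/\varepsilon,\inf_{t\le\sqrt\varepsilon}g(t)\}$. For (c) choose $t_k>0$ with $t_kg(t_k/C)\le4^{-k}$, and take $h=1+\sum_{k\ge1}2^{-k}t_k^{-1}\mathbf 1_{(0,t_k]}$. ∎

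In the rest of §3, the constants $c$, $C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $r$.

### 3.2 Normal Form of the Measure

Up to univariate factors, the density of $\mu$ is $\exp(2\sum_{i<j}\lambda_{ij}x_ix_j)$. The graph with edges $\{i,j\}$ for $\lambda_{ij}\ne0$ has at least one edge. By Remark 2.2(ii), we may pass to a connected component with at least two vertices. We number its vertices so that each $m\ge2$ is adjacent to an earlier one.

**Lemma 3.3** *There are real numbers $\zeta_j\neq0$ with $\lambda_{12}\zeta_1\zeta_2=1$ such that*

$$q(x):=\sum_{i<j}\lambda_{ij}\zeta_i\zeta_j\,(x_i-x_j)^2$$

*is positive unless $x_1=\dots=x_d$.*

**Proof.** Let $q_m$ be the part of the sum with $j\le m$, restricted to $x_1=0$. Start with $\zeta_1=1$. Suppose that $q_{m-1}$ is positive definite in $(x_2,\dots,x_{m-1})$. This is an open condition on $\zeta$, so after a small perturbation we have $\beta:=\sum_{i<m}\lambda_{im}\zeta_i\ne0$.

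Put $\zeta_m=\tau\beta$ with $\tau>0$. Then $(q_m-q_{m-1})/\tau$ is a fixed quadratic form in which $x_m^2$ has the coefficient $\beta^2$. It is therefore at least $\frac12\beta^2x_m^2-M\sum_{i<m}x_i^2$ for some $M$. Hence $q_m$ is positive definite for small $\tau$.

The step $m=2$ gives $\lambda_{12}\zeta_1\zeta_2>0$, and small perturbations preserve this sign. A common scaling of all $\zeta_j$ completes the proof. ∎

We substitute $\zeta_jx_j$ for $x_j$ and apply Remark 2.2(i) with smooth factors $\pi_j$. From now on the weight is $p=e^{-q}$. It is invariant under translations along $(1,\dots,1)$.

### 3.3 A Matrix with Missing Entries

Consider $3r\times5r$ matrices, divided into blocks of size $r\times r$. Let

$$\Omega:=\{(1,1),(1,2),(2,2),(2,3),(2,4),(3,4),(3,5)\}.$$

We write $|Z|$ for the Frobenius norm of $Z$, and $|Z|_\Omega$ for the Frobenius norm of its blocks in $\Omega$. The next lemma provides a matrix for which the necessary size of the terms jumps from $1$ to $1/\eta$ at an accuracy of order $\eta$.

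**Lemma 3.4** *There are $c,C>0$ with the following property. For $0<\eta\le c$ there are rank-one matrices $F_s,\tilde F_s$ $(1\le s\le r)$, with sums $F$ and $\tilde F$, such that:*

*(a) $|F_s|_\Omega\le C/\eta$, $\ |\tilde F_s|_\Omega\le C$, and $|F-\tilde F|_\Omega\le C\eta$.*

*(b) If $Z_1,\dots,Z_r$ have rank at most one and $|F-\sum_sZ_s|_\Omega\le c\eta$, then $\sigma:=(\sum_s|Z_s|^2_\Omega)^{1/2}\ge c/\eta$.*

**Proof.** Matrices act on row vectors from the right. Let $H_1:=\mathbb Ke_r$, and let $H_2\subset\mathbb K^r$ be the hyperplane with unit normal $\sqrt{1-\eta^2}\,e_1+\eta e_r$. Let $P,Q$ be the orthogonal projections onto $H_1,H_2$. Put

$$P'=I-P,\quad Q'=I-Q,\quad\tau=\eta^2,\quad D_P=\tau P+\tau^{-1}P',\quad D_Q=\tau Q+\tau^{-1}Q'.$$

Define $F:=AB$, where

$$A=\begin{bmatrix}D_P^{-1}\\ I\\ D_Q^{-1}\end{bmatrix},\qquad B=\begin{bmatrix}D_P& P'+\tau P& I& Q'+\tau Q& D_Q\end{bmatrix}.$$

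Marking the blocks outside $\Omega$ by stars, we have

$$F=\begin{bmatrix}I&P+\tau P'&*&*&*\\ *&P'+\tau P&I&Q'+\tau Q&*\\ *&*&*&Q+\tau Q'&I\end{bmatrix}.\tag{3.1}$$

(a) Complete an orthonormal basis of $H_2$ by the vector $e_r$. The coordinate projections $M_s$ of this basis satisfy $\sum_sM_s=I$ and $\|M_s\|\le2/\eta$. Set $F_s:=AM_sB$.

Both $H_1$ and $H_2$ are invariant under $M_s$, that is, $PM_sP'=QM_sQ'=0$. Therefore the block $(1,1)$ of $F_s$ equals

$$D_P^{-1}M_sD_P=PM_sP+P'M_sP'+\tau^2P'M_sP,$$

and its norm is at most $3\|M_s\|$. The block $(1,2)$ is this matrix times $P+\tau P'$. The third block row is treated in the same way, and the second is immediate. Thus $|F_s|_\Omega\lesssim1/\eta$.

To define $\tilde F_s$, keep $\tau$, replace $H_2$ by $e_1^\perp$, and use the standard basis. Now the coordinate projections have norm one, so $|\tilde F_s|_\Omega\lesssim1$. The projection $Q$ changes by $\eta$ in norm, and (3.1) gives $|F-\tilde F|_\Omega\lesssim\eta$.

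(b) Write $\sum_sZ_s=XY$, where $Z_s$ is the product of the $s$-th column of $X$ and the $s$-th row of $Y$. Denote the square blocks of $X$ and $Y$ by $X_i$ and $Y_j$. Since $\tau\le c\eta$, each product $X_iY_j$ with $(i,j)\in\Omega$ differs by at most $\gamma:=2c\eta$ from the corresponding block of (3.1) with $\tau=0$.

For $(i,j)=(1,1),(2,3),(3,5)$ and small $c$, we get $\|(X_iY_j)^{-1}\|\le2$. Let $y_s^j$ be the rows of $Y_j$, and let $\hat Y_j$ be the matrix with the normalised rows $\hat y_s^j$. Then

$$\hat Y_j^{-1}=(X_iY_j)^{-1}X_i\operatorname{diag}(|y^j_s|),\qquad\text{hence}\quad\|\hat Y_j^{-1}\|\le2\sigma .$$

Assume $\sigma<1/(4\sqrt r\,\eta)$. Then, for $j=1,3,5$,

$$\text{no $k+1$ rows of $\hat Y_j$ lie within distance $2\eta$ of a $k$-dimensional subspace.}\tag{3.2}$$

Otherwise a combination of these rows with a unit coefficient vector would have norm at most $2\sqrt r\,\eta$.

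Next, $Y_2=Y_1(X_1Y_1)^{-1}X_1Y_2=Y_1(P+O(\gamma))$, and likewise $Y_2=Y_3(P'+O(\gamma))$. Thus

$$|y_s^1P-y_s^3P'|\lesssim\gamma\max\{|y_s^1|,|y_s^3|\}.$$

The two vectors on the left are orthogonal, so each of them satisfies this bound. The same argument applies to $Y_4$. For small $c$ we obtain two alternatives for every $s$:

$$\operatorname{dist}(\hat y^1_s,H_1^\perp)\le\eta/3\quad\text{or}\quad\operatorname{dist}(\hat y^3_s,H_1)\le\eta/3,$$
$$\operatorname{dist}(\hat y^5_s,H_2^\perp)\le\eta/3\quad\text{or}\quad\operatorname{dist}(\hat y^3_s,H_2)\le\eta/3.$$

Recall that $\dim H_1^\perp=r-1$ and $\dim H_2^\perp=1$. By (3.2), at least one row of $\hat Y_3$ is within $\eta/3$ of $H_1$, and at least $r-1$ rows are within $\eta/3$ of $H_2$. Since $\operatorname{dist}(e_r,H_2)=\eta$, the distance from the former row to $H_2$ lies strictly between $\eta/3$ and $2\eta$. It is therefore not among the latter rows. Consequently all $r$ rows of $\hat Y_3$ are within $2\eta$ of $H_2$, which contradicts (3.2). ∎

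### 3.4 Embedding into the Function Space

The Gaussian weight can imitate the pattern $\Omega$ with any prescribed accuracy.

**Lemma 3.5** *For each $\ell>0$ there are linear maps $\Psi:\mathbb K^{3r\times5r}\to C_0^\infty(\mathbb R^d)$ and $\Xi:\mathbf V\to\mathbb K^{3r\times5r}$ with $\Xi\Psi=\mathrm{id}$ and*

$$\|\Psi Z\|^2\le2|Z|_\Omega^2+2e^{-4\ell^2}|Z|^2,\qquad|\Xi\mathbf v|_\Omega^2\le2\|\mathbf v\|^2 .$$

*$\Psi$ maps matrices of rank at most one to elementary tensors, and $\Xi$ does the converse. There is a compact interval $J$ such that all $\Psi Z$ are supported in $J^d$ and $\Xi\mathbf v$ depends only on $\mathbf v|_{J^d}$.*

**Proof.** Give each row $\alpha$ of block row $i$ the position $\xi_\alpha=(2i-1)\ell$. Give each column $\beta$ of block column $j$ the position $\xi'_\beta=j\ell$. By Lemma 3.3,

$$q(\xi,\xi',0,\dots,0)=(\xi-\xi')^2+\kappa_1\xi^2+\kappa_2\xi'^2$$

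with constants $\kappa_1,\kappa_2$. Hence there are $m_\alpha,n_\beta>0$ with

$$m_\alpha^2n_\beta^2\,p(\xi_\alpha,\xi'_\beta,0,\dots,0)=\exp\Big(\min_{\alpha'}(\xi_{\alpha'}-\xi'_\beta)^2-(\xi_\alpha-\xi'_\beta)^2\Big).$$

The right-hand side equals $1$ on $\Omega$ and is at most $e^{-4\ell^2}$ elsewhere.

Choose real functions $\phi_\alpha,\psi_\beta,\phi\in C_0^\infty(\mathbb R)$ of unit $L^2(\mathbb R)$ norm, supported near $\xi_\alpha,\xi'_\beta,0$, respectively. The $\phi_\alpha$ are to have disjoint supports, and so are the $\psi_\beta$. Put $\mathbf b_{\alpha\beta}:=\phi_\alpha\otimes\psi_\beta\otimes\phi\otimes\dots\otimes\phi$. We take the supports so close to the given points that, on $\operatorname{supp}\mathbf b_{\alpha\beta}$, the weight differs from $p(\xi_\alpha,\xi'_\beta,0,\dots,0)$ by a factor of at most $2$. Set

$$\Psi Z:=\sum_{\alpha,\beta}Z_{\alpha\beta}m_\alpha n_\beta\mathbf b_{\alpha\beta},\qquad(\Xi\mathbf v)_{\alpha\beta}:=\frac1{m_\alpha n_\beta}\int\mathbf v\,\mathbf b_{\alpha\beta}\,\mathrm dx .$$

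The estimates follow from the disjointness of the supports and the Cauchy–Schwarz inequality. The other assertions follow from the product form of $\mathbf b_{\alpha\beta}$. ∎

### 3.5 Proof of Theorem 3.1

*Choice of scales.* Choose a large integer $n_1$. Let $n_{k+1}$ be the least $n>n_k$ with $h(2^{-n})\ge2h(2^{-n_k})$. Put

$$\varepsilon_k=2^{-n_k},\qquad h_k=h(\varepsilon_k),\qquad a_k=\sqrt{\varepsilon_kh_k},\qquad\eta_k=\sqrt{\varepsilon_k/h_k}.$$

Then $a_k\eta_k=\varepsilon_k$ and $a_k/\eta_k=h_k$. For large $n_1$, all $\eta_k$ are admissible in Lemma 3.4. The monotonicity of $h$ gives $\sum_ka_k^2\le2\int_0^1h<\infty$.

Apply Lemma 3.4 with $\eta=\eta_k$, and denote the matrices by $F^k_s,\tilde F^k_s,F^k,\tilde F^k$. Lemma 3.5 with a sufficiently large $\ell$ provides $\Psi_k,\Xi_k,J_k$ such that

$$\|a_k\Psi_kF^k_s\|\lesssim h_k,\qquad\|a_k\Psi_k\tilde F^k_s\|\lesssim a_k,\qquad\|a_k\Psi_k(F^k-\tilde F^k)\|\lesssim\varepsilon_k.\tag{3.3}$$

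Write $a_k\Psi_kF_s^k=\bigotimes_jf^{(j)}_{k,s}$ and $a_k\Psi_k\tilde F_s^k=\bigotimes_j\tilde f^{(j)}_{k,s}$, with smooth factors supported in $J_k$.

*Construction of $\mathbf w$.* We translate all objects with index $k$ by $z_k(1,\dots,1)$ and keep their names. This preserves all estimates. The numbers $z_k$ will increase so fast that the $J_k$ are disjoint and tend to infinity. For $N\in\mathbb N\cup\{\infty\}$ define the smooth functions

$$\mathbf e_{N,s}:=\bigotimes_{j=1}^d\Big(\sum_{k\le N}f^{(j)}_{k,s}+\sum_{k>N}\tilde f^{(j)}_{k,s}\Big),\qquad\mathbf v_N:=\sum_{s=1}^r\mathbf e_{N,s},\qquad\mathbf w:=\mathbf v_\infty .$$

On $J_k^d$, the function $\mathbf e_{N,s}$ equals $a_k\Psi_kF_s^k$ if $k\le N$, and $a_k\Psi_k\tilde F_s^k$ otherwise. The rest of its support is covered by the sets

$$\Gamma_k:=(J_1\cup\dots\cup J_k)^d\setminus\big[(J_1\cup\dots\cup J_{k-1})^d\cup J_k^d\big].$$

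A point of $\Gamma_k$ has one coordinate in $J_k$ and another in an earlier interval. By Lemma 3.3, $\sup_{\Gamma_k}p\to0$ as $z_k\to\infty$. On the other hand, the volume of $\Gamma_k$ and $\sup_{N,s}\sup_{\Gamma_k}|\mathbf e_{N,s}|$ are bounded independently of the translations. We can therefore choose the $z_k$ successively so that

$$\|\mathbf 1_{\Gamma_k}\mathbf e_{N,s}\|\le\varepsilon_k\qquad\text{for all }k,N,s.\tag{3.4}$$

*Upper bound.* The functions $\mathbf w$ and $\mathbf v_N$ coincide on $J_k^d\cup\Gamma_k$ for $k\le N$. For large finite $N$, (3.3) and (3.4) give

$$\|\mathbf e_{N,s}\|^2\lesssim\sum_{k\le N}h_k^2+\sum_ka_k^2\lesssim h_N^2,\qquad\|\mathbf w-\mathbf v_N\|\lesssim\sum_{k>N}\varepsilon_k\le2\varepsilon_{N+1}.$$

Thus $\mathbf v_N\in\mathcal R_r$ and $\mathbf w\in\overline{\mathcal R_r}$. Given a small $\varepsilon$, choose $N$ with $\varepsilon_{N+1}<\varepsilon/C\le\varepsilon_N$, where $C$ is sufficiently large. Then $\delta(\mathbf w,\varepsilon)\le Ch_N\le Ch(\varepsilon/C)$.

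*Lower bound.* We have $\Xi_k\mathbf w=a_kF^k$. Let $\|\mathbf w-\sum_s\mathbf e_s\|<c\varepsilon_k/2$ with elementary tensors $\mathbf e_s$. Lemma 3.4(b) applies to $Z_s=a_k^{-1}\Xi_k\mathbf e_s$ and yields $(\sum_s\|\mathbf e_s\|^2)^{1/2}\ge ch_k/2$.

Given a small $\varepsilon$, choose $n$ with $2^{-n-1}<2\varepsilon/c\le2^{-n}$, and $k$ with $n_k\le n<n_{k+1}$. Then $\varepsilon\le c\varepsilon_k/2$ and $2h_k>h(2^{-n})\ge h(4\varepsilon/c)$. Hence

$$\delta(\mathbf w,\varepsilon)\ge\frac c4\,h(4\varepsilon/c).$$

In particular, $\delta(\mathbf w,\cdot)$ is unbounded, so $\mathbf w\notin\mathcal R_r$. ∎

**Remark 3.6** Pointwise, $\mathbf w$ is a sum of $r$ products, but in no such representation do all terms lie in $\mathbf V$. For $r=2$, weak divergence can only arise at infinity. On a bounded cube the norm is equivalent to the unweighted one, so by [7] a tensor with $\delta(\mathbf w,\varepsilon)=o(\varepsilon^{-1/2})$ is a sum of two products on every such cube.

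## 4 Bivariate Tensors of Border Rank 2

### 4.1 Result

Now let $d=r=2$. The weight $p$ is *totally positive of order two* if

$$\chi(x,x';y,y'):=\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)}\ge1\qquad\text{for }x\le x',\ y\le y'.\tag{4.1}$$

Every bivariate Gaussian density satisfies (4.1), possibly after a reflection of $y$.

**Theorem 4.1** *There is an absolute constant $C$ such that, for every continuous $p:\mathbb R^2\to(0,\infty)$ satisfying (4.1),*

$$\delta(\mathbf w,\varepsilon)\le C\|\mathbf w\|^2/\varepsilon\qquad\textit{for all }\mathbf w\in\overline{\mathcal R_2}\textit{ and }\varepsilon>0.$$

For a correlated Gaussian density, Conclusion 3.2(c) shows that $1/\varepsilon$ cannot be replaced by a fixed function of smaller order, even if the constant may depend on $\mathbf w$.

For $\varepsilon>\|\mathbf w\|$ the approximation by zero suffices, so let $\varepsilon\le\|\mathbf w\|$. We have $\delta(\mathbf w,\varepsilon)\le\delta(\mathbf w',\varepsilon/2)$ whenever $\|\mathbf w-\mathbf w'\|<\varepsilon/2$. By Remark 2.1, it is therefore enough to treat

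$$\mathbf w=f_1\otimes g_1+f_2\otimes g_2$$

with bounded factors supported in $X=[-n,n]$. We may assume that $U:=\operatorname{span}\{g_1,g_2\}$ has dimension two, since otherwise $\mathbf w$ is elementary.

Each $x\in X$ induces a norm on $U$. We shall perturb $U$ by $O(\theta)$ in all these norms so that it acquires a basis whose angle is $\gtrsim\theta$ in all of them.

### 4.2 Notations

Put $\|u\|_x^2:=\int|u(y)|^2p(x,y)\,\mathrm dy$. For $x,t\in X$ define the following Hermitian forms on $U$:

$$L_x^t(u):=\int_{y<t}|u(y)|^2\frac{p(x,y)}{p(x,t)}\,\mathrm dy,\qquad R_x^t(u):=\int_{y>t}|u(y)|^2\frac{p(x,y)}{p(x,t)}\,\mathrm dy,\qquad G^t_x:=L_x^t+R_x^t .$$

Thus $\|u\|_x^2=p(x,t)G_x^t(u)$. The forms depend continuously on $x$ and $t$. By (4.1),

$$L_x^t\text{ is nonincreasing and }R_x^t\text{ is nondecreasing in }x.\tag{4.2}$$

The ratio $\chi$ is multiplicative under subdivision of the rectangle $[x,x']\times[y,y']$. Hence it does not decrease when the rectangle is enlarged.

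For nonzero $u,v\in U$, let $s_x(u,v):=\min_\lambda\|u-\lambda v\|_x/\|u\|_x$ be the sine of their angle. The definition implies:

$$\text{if }\lambda G_x^t\le G^t_{x'}\le\kappa\lambda G_x^t\text{ for some }\lambda>0,\text{ then }s_x\text{ and }s_{x'}\text{ differ by a factor of at most }\sqrt\kappa.\tag{4.3}$$

### 4.3 Choice of Nodes

Let $K:=5\cdot10^5$. A *node* is a triple $\nu=(a,b,t)\in X^3$ with $a\le b$ and

$$G_x^t\le KG_{x'}^t\quad(x,x'\in[a,b]),\qquad G_a^t\le KL_a^t,\qquad G_b^t\le KR_b^t .$$

By (4.2), every node satisfies

$$G_x^t\le K^2G_{x'}^t\qquad\text{for }x\in[a,b]\text{ and all }x'\in X.\tag{4.4}$$

For a second node $\nu'=(a',b',t')$, we write $\nu\prec\nu'$ if $b<a'$ and $\chi(b,a';t,t')\ge2$. This forces $t<t'$. By the uniform continuity of $\log p$ on $X^2$, it also bounds $a'-b$ from below. So there is a chain

$$\nu_1\prec\dots\prec\nu_m,\qquad\nu_j=(a_j,b_j,t_j),$$

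of maximal length $m\ge0$. Set $x_0=-n$, $x_j=a_j$ for $1\le j\le m$, and $x_{m+1}=n$. For $1\le j\le m$ put

$$\omega_j^x(u):=\sqrt{p(x,t_j)\,G_{x_j}^{t_j}(u)}=\sqrt{\frac{p(x,t_j)}{p(x_j,t_j)}}\;\|u\|_{x_j}.$$

**Lemma 4.2** *There is an absolute constant $C_1\ge1$ with $\sum_{j=1}^m\omega_j^x(u)\le C_1\|u\|_x$ for all $x\in X$ and $u\in U$.*

**Proof.** Fix $j$, put $t=t_j$, and let $j\le k<m$. The integrand of $R^t_{b_k}$ is that of $R^t_{b_{k+1}}$ divided by $\chi(b_k,b_{k+1};t,y)$. This divisor is at least $1$ for $y>t$ and at least $2$ for $y>t_{k+1}$. Using the node property of $\nu_{k+1}$, we obtain

$$R^t_{b_{k+1}}-R^t_{b_k}\ge\frac{p(b_{k+1},t_{k+1})}{2p(b_{k+1},t)}R^{t_{k+1}}_{b_{k+1}}\ge\frac1{2K}G^t_{b_{k+1}}.$$

Hence $R^t_{b_k}\le\varrho R^t_{b_{k+1}}$ with $\varrho=1-1/(2K)$.

Suppose that $b_j\le x$, and let $k$ be the last index with $b_k\le x$. Then

$$G^t_{x_j}\le K^2R^t_{b_j}\le K^2\varrho^{k-j}R^t_{b_k}\le K^2\varrho^{k-j}G_x^t,$$

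that is, $\omega^x_j(u)\le K\varrho^{(k-j)/2}\|u\|_x$. The indices with $a_j\ge x$ are treated symmetrically, using $L$ in place of $R$. At most one index satisfies $a_j<x<b_j$, and (4.4) applies to it. Summing the geometric series proves the assertion. ∎

### 4.4 Angles between the Nodes

The next lemma says that a deep minimum of an angle can occur only at a node.

**Lemma 4.3** *Let $u,v$ be a basis of $U$, and put $s(x):=s_x(u,v)$. Let $z$ minimise $s$ on $[\alpha,\beta]\subset X$. If $\sqrt K\,s(z)<\min\{s(\alpha),s(\beta)\}$, there is a node $(a,b,t)$ with $\alpha<a<z<b<\beta$.*

**Proof.** Choose $t$ with $L_z^t(u)=R_z^t(u)$, and omit the superscript $t$. We use $G_z$ as the Euclidean structure of $U$, with norm $|\cdot|$. The forms become Hermitian matrices, and $G_z=I$. Scale $u,v$ so that $|u|=|v|=1$ and $\langle u,v\rangle\ge0$. Then $|u-v|\le\sqrt2\,s(z)<1/10$.

Call a unit vector $e$ *close* if $s_z(e,u)\le0.3$. The vector $v$ is close. After multiplication by a unimodular scalar, a close vector satisfies $|e-u|\le1/3$. Hence $R_z(e)$ and $L_z(e)$ are at least $(2^{-1/2}-1/3)^2>1/8$. By (4.2),

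$$R_x(e)\ge1/8\ \ (x\ge z),\qquad L_x(e)\ge1/8\ \ (x\le z)\qquad\text{for close }e.\tag{4.5}$$

Gram determinants give $s(x)^2=s(z)^2\det G_x/(G_x(u)G_x(v))$. The minimality of $s(z)$ therefore implies

$$\det G_x\ge G_x(u)G_x(v)\ge G_x(u)/8\qquad\text{for }x\in[\alpha,\beta].\tag{4.6}$$

If the unit vector $e$ is not close, then

$$G_x(e)G_x(u)\ge s_z(e,u)^2\det G_x\ge0.09\,G_x(u)/8 .$$

Together with (4.5), this shows $G_x\ge I/100$ on $[\alpha,\beta]$.

By (4.3) and the hypothesis, the spectral norms of $G_\alpha$ and $G_\beta$ exceed $5000$. Let $a<z<b$ be the points nearest to $z$ with $\|G_a\|=\|G_b\|=5000$. Then $I/100\le G_x\le5000\,I$ on $[a,b]$, which gives the first node condition.

We claim that $R_b\ge I/8$. Since $L_b\le L_z\le I$, we have $R_b\ge G_b-I$. There are two cases.

*Case A: $G_b(u)\le200$.* The larger eigenvalue of $R_b$ is at least $4999$. Its unit eigenvector $e'$ satisfies $|\langle u,e'\rangle|^2\le200/4999<0.09$. Hence the other unit eigenvector is close, and (4.5) proves the claim.

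*Case B: $G_b(u)>200$.* Now $\sqrt{G_b(v)}\ge\sqrt{200}-\sqrt{5000}/10=\sqrt{50}$. By (4.6), $\det G_b\ge10^4$. Thus $G_b\ge2I$ and $R_b\ge I$.

It follows that $G_b\le KR_b$. The proof of $G_a\le KL_a$ is symmetric. ∎

**Conclusion 4.4** *Let $c_1:=1/(2K^4)$. For every basis $u,v$ of $U$ and $0\le k\le m$,*

$$s_x(u,v)\ge c_1\min\{s_{x_k}(u,v),s_{x_{k+1}}(u,v)\}\qquad\textit{for }x\in[x_k,x_{k+1}].$$

**Proof.** First consider nodes $\nu,\nu'$ with $a\le a'$ for which $\nu\prec\nu'$ fails. We claim that the sines at any points of $[a,b]$ and $[a',b']$ differ by a factor of at most $\sqrt2K^4$.

Within each interval the factor is at most $K$, by (4.3). This settles the case in which the intervals meet. Otherwise $\chi(b,a';t,t')<2$, and (4.4) for both nodes gives

$$K^{-2}G_b^t\le G_{a'}^t=\frac{p(a',t')}{p(a',t)}G^{t'}_{a'}\le K^2\frac{p(a',t')}{p(a',t)}G^{t'}_b=K^2\chi(b,a';t,t')\,G_b^t\le2K^2G_b^t .$$

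So the sines at $b$ and $a'$ differ by a factor of at most $\sqrt2K^2$, and the claim follows.

Now suppose that the assertion fails. Lemma 4.3 yields a node $\nu$ whose interval lies in $(x_k,x_{k+1})$ and contains a minimiser of the sine. By the claim, $\nu_k\prec\nu$ if $k\ge1$, and $\nu\prec\nu_{k+1}$ if $k<m$. Inserting $\nu$ lengthens the chain, contrary to its maximality. ∎

### 4.5 Perturbation of the Subspace

Let $0<\theta\le1/(4C_1)$. We call operators $S_1,\dots,S_m$ on $U$ *admissible* if $\|S_ju-u\|_{x_j}\le\theta\|u\|_{x_j}$ for all $u\in U$ and all $j$. They are then invertible. For $u\in U$ write

$$u_0:=u,\qquad u_j:=S_ju_{j-1},\qquad\Phi u:=u+\sum_{j=1}^m\mathbf 1_{\{y>t_j\}}(u_j-u_{j-1}).$$

The map $\Phi$ is linear. The following estimate does not depend on the number $m$ of perturbations.

**Lemma 4.5** *For admissible operators and $x\in[x_k,x_{k+1}]$, we have $\|\Phi u-u_k\|_x\le4C_1\theta\|u_k\|_x$.*

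**Proof.** With $d_j:=u_j-u_{j-1}$ we have, almost everywhere,

$$\Phi u-u_k=\sum_{j>k}\mathbf 1_{\{y>t_j\}}d_j-\sum_{j\le k}\mathbf 1_{\{y<t_j\}}d_j .$$

By (4.2), the $\|\cdot\|_x$-norm of the $j$-th term is at most $\omega_j^x(d_j)$. It remains to estimate $D:=\sum_j\omega_j^x(d_j)$.

Since $\omega^x_j$ is a multiple of $\|\cdot\|_{x_j}$, admissibility gives both $\omega_j^x(d_j)\le\theta\omega_j^x(u_{j-1})$ and $\omega_j^x(d_j)\le2\theta\omega_j^x(u_j)$. We use the first inequality for $j>k$ and the second for $j\le k$. Expressing $u_{j-1}$ or $u_j$ by $u_k$ and the differences $d_i$, we find

$$D\le2\theta\Big(\sum_j\omega_j^x(u_k)+\sum_{(i,j)}\omega_j^x(d_i)\Big).$$

The last sum runs over the pairs with $k<i<j$ or $j<i\le k$. For these pairs, (4.1) yields $p(x,t_j)/p(x_i,t_j)\le p(x,t_i)/p(x_i,t_i)$, and hence

$$\omega_j^x(d_i)\le\sqrt{\frac{p(x,t_i)}{p(x_i,t_i)}}\;\omega_j^{x_i}(d_i).$$

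By Lemma 4.2 at the point $x_i$, the sum of these terms over $j$ is at most $C_1\omega_i^x(d_i)$. Using Lemma 4.2 also at $x$, we obtain $D\le2C_1\theta(\|u_k\|_x+D)$. The assertion follows from $2C_1\theta\le1/2$. ∎

### 4.6 Maximal Volume

**Lemma 4.6** *There are admissible operators and a basis $u,v$ of $U$ such that*

$$s_x(u_k,v_k)\ge c_1\theta/3\qquad\textit{for }0\le k\le m\textit{ and }x\in[x_k,x_{k+1}].$$

**Proof.** Fix a determinant on $U$. For each $x$, the number $|\det(g,g')|$ is a constant multiple of $\|g\|_x\|g'\|_xs_x(g,g')$. By compactness, we can maximise

$$|\det(S_m\cdots S_1u,\ v')|$$

over all admissible operators and all $u,v'$ with $\|u\|_{x_0}=\|v'\|_{x_{m+1}}=1$. Define $v$ by $v_m=v'$. Varying $u$ alone, or $v'$ alone, shows that $s_{x_0}(u_0,v_0)=s_{x_{m+1}}(u_m,v_m)=1$.

For $1\le j\le m$, the maximised quantity equals

$$|\det(S_m\cdots S_{j+1})|\cdot|\det(S_ju_{j-1},v_j)|.$$

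Here $u_{j-1}$ and $v_j=(S_m\cdots S_{j+1})^{-1}v'$ do not depend on $S_j$. As $S_j$ varies, $S_ju_{j-1}$ fills the $\|\cdot\|_{x_j}$-ball of radius $\theta\|u_{j-1}\|_{x_j}$ about $u_{j-1}$. At the maximum, the distance from $u_j$ to $\mathbb Kv_j$ is therefore at least this radius. Since $\theta\le1/4$, this gives

$$s_{x_j}(u_j,v_j)\ge\theta/(1+\theta)\ge4\theta/5 .$$

The condition number of $S_j$ is at most $5/3$, so $s_{x_j}(u_{j-1},v_{j-1})\ge\theta/3$.

Thus each pair $u_k,v_k$ has a sine of at least $\theta/3$ at both $x_k$ and $x_{k+1}$. Conclusion 4.4 completes the proof. ∎

**Proof of Theorem 4.1.** Take the operators and the basis from Lemma 4.6. For $x\in[x_k,x_{k+1})$ expand

$$\mathbf w(x,\cdot)=\alpha(x)u_k+\beta(x)v_k,$$

and put $\alpha=\beta=0$ for all other $x$. The coefficients are bounded and measurable. Define

$$\mathbf v:=\alpha\otimes\Phi u+\beta\otimes\Phi v\in\mathcal R_2 .$$

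Lemma 4.5, applied to $\alpha(x)u+\beta(x)v$, gives

$$\|\mathbf v(x,\cdot)-\mathbf w(x,\cdot)\|_x\le4C_1\theta\|\mathbf w(x,\cdot)\|_x .$$

Lemmas 4.5 and 4.6 also give

$$|\alpha(x)|\,\|\Phi u\|_x\le2|\alpha(x)|\,\|u_k\|_x\le\frac{2\|\mathbf w(x,\cdot)\|_x}{s_x(u_k,v_k)}\le\frac6{c_1\theta}\|\mathbf w(x,\cdot)\|_x,$$

and the same bound holds for the second term.

Squaring and integrating over $x$, we obtain $\|\mathbf v-\mathbf w\|\le4C_1\theta\|\mathbf w\|$, while both terms of $\mathbf v$ have norm at most $6\|\mathbf w\|/(c_1\theta)$. The choice $\theta=\varepsilon/(5C_1\|\mathbf w\|)$ proves the theorem. ∎

**Remark 4.7** The upper bound is proved only for $d=r=2$. We do not know the maximal divergence for $r\ge3$ or $d\ge3$. For $d=r=2$ we also leave open whether $\delta(\mathbf w,\cdot)$ must be integrable, in which case Theorem 3.1 would describe all unbounded divergence strengths.
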